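# Confidence intervals for the cumulative hazard at the end of follow-up in Cox proportional hazards model with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cox model with additive measurement errors and a Lipschitz baseline hazard rate is studied. Chernova and Kukush (2018) obtained confidence intervals for integrals of the hazard rate over $[0,\tau-\varepsilon]$, where $\tau$ is the right endpoint of the censor $C$. Here the case $\varepsilon=0$ is treated. For every censoring distribution, the optimal rate $\rho_n$ is given by
$$\rho_n^2=\int_0^\tau\min\Big\{(\tau-t)^3,\ \frac1{n\,\mathsf P(C\ge t)}\Big\}\,dt,$$
and the corrected likelihood estimator attains it with no additional tuning. In the critical case, which includes uniform censoring, this estimator is asymptotically normal and efficient, and its asymptotic variance does not depend on the measurement errors. Under uniform censoring that variance is one half of the asymptotic variance of the corrected Breslow estimator. A confidence interval is constructed that is valid, and has length of optimal order, for every censoring distribution.

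## 1 Introduction

The probability of surviving the whole study period is a basic summary of a follow-up study. In the model of Cox (1972) [6] it is determined by the regression parameter and by the cumulative baseline hazard $\Lambda(\tau)$, where $\tau$ is the longest possible follow-up. When subjects enter the study gradually, almost nobody is at risk near $\tau$, and the usual asymptotic theory does not cover $\Lambda(\tau)$.

For covariates measured with error, Kong and Gu (1999) [12] studied a corrected Breslow estimator, and Augustin (2004) [2] derived a corrected log-likelihood. Kukush et al. (2011) [13] maximized it over Lipschitz hazard rates. Chimisov and Kukush (2014) [5] proved asymptotic normality, and Kukush and Chernova (2017) [14] removed the bounds on the hazard rate. Chernova and Kukush (2018) [4] then constructed confidence intervals for integral functionals over $[0,\tau-\varepsilon]$, with fixed $\varepsilon>0$.

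This paper asks what the same estimator does when $\varepsilon=0$, and whether any other estimator does better. Put $G(t)=\mathsf P(C\ge t)$ and
$$\rho_n^2=\int_0^\tau\min\Big\{(\tau-t)^3,\frac1{nG(t)}\Big\}\,dt. \tag{1}$$
The answer has three parts.

(a) The estimator converges at the rate $\rho_n$, and this rate is optimal. No regularity of $G$ is required. If $G(t)\asymp(\tau-t)^\kappa$, the rate is $n^{-1/2}$ for $\kappa<1$, $(\ln n/n)^{1/2}$ for $\kappa=1$, and $n^{-2/(\kappa+3)}$ for $\kappa>1$.

(b) If $\int_0^{\tau-h}dt/G$ diverges and varies slowly as $h\to0$, the estimator is asymptotically normal with the best possible constant, even among estimators that observe the true covariates. The corrected Breslow estimator does not share this property.

(c) A single data-driven confidence interval is valid for all $G$ and has length of order $\rho_n$.

The difficulty at the endpoint is known for the Kaplan–Meier estimator. Gill (1983) [8] proved $\sqrt n$-convergence on the whole range under a condition that here amounts to $\int dt/G<\infty$, and Chen and Lo (1997) [3] characterized slower rates. These results make no use of smoothness. The analogous problem in regression is poor overlap; see Khan and Tamer (2010) [10]. The closest result there is by Mou et al. (2023) [15], who give a lower bound for convex symmetric classes and attain it, up to a constant factor, on Hilbert balls. Their upper bound does not apply to a Lipschitz-constrained likelihood estimator and does not give exact constants.

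Two ideas are borrowed. Widening an interval by its worst-case bias follows Donoho (1994) [7] and Armstrong and Kolesár (2021) [1]. Deriving local bounds from optimality conditions follows work on shape constraints, such as Groeneboom et al. (2001) [9]. The key Lemma 4 is a Lipschitz counterpart of the theorem of Kiefer and Wolfowitz (1976) [11]. It contains no logarithmic factor, and its constants stay bounded as the risk set empties. Both features are needed for (a) and (b).

Section 2 introduces the model and proves preliminary facts. Section 3 gives the local bounds. Section 4 proves (a) and (b), Section 5 contains (c) and the comparison with the Breslow estimator, and Section 6 sums up.

Below, $c$ and $K$ are positive constants that may change from line to line, and $\|\cdot\|_\infty$ is the supremum norm. Integrals without limits are over $[0,\tau]$. The standard normal distribution function is $\Phi$, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

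## 2 The model and estimator

Given a covariate $X\in\mathbb R^m$, the lifetime $T$ has survival function
$$G_T(t|X)=\exp\big(-\Lambda(t)e^{\beta_0^\top X}\big),\qquad \Lambda(t)=\int_0^t\lambda_0(s)\,ds.$$
One observes $n$ independent copies of $Y=\min\{T,C\}$, $\Delta=\mathbf 1\{T\le C\}$ and $W=X+U$. The pair $(T,X)$, the censor $C$ and the error $U$ are independent. The number $\tau$ and the function $M_U(\beta)=\mathsf Ee^{\beta^\top U}$ are known, while $G$ is not. Assume the following.

- (i) $\Theta_\lambda$ is the set of nonnegative $L$-Lipschitz functions on $[0,\tau]$, with $L$ given.
- (ii) $\Theta_\beta\subset\mathbb R^m$ is compact, and $\beta_0$ lies in its interior.
- (iii) $\mathsf EU=0$, and $\mathsf Ee^{2D_0\|U\|}+\mathsf Ee^{2D_0\|X\|}<\infty$ for some $D_0>\max_{\Theta_\beta}\|\beta\|$.
- (iv) $\mathsf{Cov}(X)$ is positive definite.
- (v) $\mathsf P(0<C\le\tau)=1$, and $G(t)>0$ for $t<\tau$.
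- (vi) $\lambda_0\in\mathcal L$, the set of $(L-\epsilon)$-Lipschitz functions with values in $[\epsilon,1/\epsilon]$, where $0<\epsilon<\min\{1,L\}$.

For a fixed $\lambda_0$ these are conditions (i)–(x) of [4]. They are in force throughout. *The function $\lambda_0$ is allowed to depend on $n$*, so all limit statements are uniform over $\mathcal L$. Constants do not depend on $n$, $t$ or $\lambda_0$.

Let $N_n$ be the measure with mass $\Delta_i/n$ at each $Y_i$, and put
$$\omega_i(\beta)=\frac{e^{\beta^\top W_i}}{M_U(\beta)},\qquad R_n(t,\beta)=\frac1n\sum_{i=1}^n\omega_i(\beta)\mathbf 1\{Y_i\ge t\}.$$
Primes on $\omega_i$ and $R_n$ denote derivatives in $\beta$.

**Definition 1.** The corrected estimator $(\hat\lambda_n,\hat\beta_n)$ is a measurable maximizer over $\Theta_\lambda\times\Theta_\beta$ of
$$Q_n^{cor}(\lambda,\beta)=\int\ln\lambda\,dN_n+\frac1n\sum_{i=1}^n\Delta_i\beta^\top W_i-\int\lambda(t)R_n(t,\beta)\,dt.$$

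The maximum exists because $Q_n^{cor}$ is upper semicontinuous and tends to $-\infty$ as $\|\lambda\|_\infty\to\infty$. Write $e_n=\hat\lambda_n-\lambda_0$, $\hat R_n=R_n(\cdot,\hat\beta_n)$ and $R_n^0=R_n(\cdot,\beta_0)$.

As in [4], let $b(t)$, $a(t)$ and $p(t)$ be the expectations of $e^{\beta_0^\top X}G_T(t|X)$ multiplied by $1$, $X$ and $XX^\top$, respectively. Put
$$x=\frac ab,\qquad r=bG=\mathsf ER_n^0,\qquad M=\int\Big(p-\frac{aa^\top}b\Big)\lambda_0G\,dt.$$
Then $c\le b\le K$, and $x$ is bounded and Lipschitz. The function $r$ is nonincreasing and left-continuous. By (iv) and the bound $G_T(t|X)\ge\exp(-\tau e^{\beta_0^\top X}/\epsilon)$, we have $\|M^{-1}\|\le K$.

For large $n$ define
$$h_n=\min\{h:nh^3r(\tau-h)\ge1\},\quad t_n=\tau-h_n,\quad V_n=\frac1n\int_0^{t_n}\frac{dt}{r},\quad \bar r=\max\Big\{r,\frac1{nh_n^3}\Big\}.$$
Then $h_n\to0$, $\rho_n\to0$ and $\rho_n\ge cn^{-1/2}$. By monotonicity,
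$$\bar r=r\ \text{ on }[0,t_n],\qquad \bar r=\frac1{nh_n^3}\ \text{ on }(t_n,\tau], \tag{2}$$
$$V_n+\frac{h_n^4}4=\int\min\Big\{(\tau-t)^3,\frac1{nr(t)}\Big\}dt\asymp\rho_n^2. \tag{3}$$

Three standard tools are used. First, by (iii) there is a function $Z\ge1+\|W\|$ of $W$ that bounds $\omega$ and its first three derivatives on the convex hull of $\Theta_\beta$, with $\mathsf EZ^q<\infty$ for some $q\in(2,4]$. Since $Z$ is independent of $C$,
$$\mathsf EZ^q\mathbf 1\{Y\ge t\}\le Kr(t). \tag{4}$$

Second, let $F_i$ be a fixed function of the $i$th observation, and let $\{A_u\}$ be nested subintervals of an interval $A$. Symmetrization and Doob's inequality give
$$\mathsf E\sup_u\Big|\frac1n\sum_{i=1}^nF_i\mathbf 1\{Y_i\in A_u\}-\mathsf EF\mathbf 1\{Y\in A_u\}\Big|^2\le\frac{16}n\mathsf EF^2\mathbf 1\{Y\in A\}. \tag{5}$$

Third, let $S_n(t)=n^{-1}\sum_ie^{\beta_0^\top X_i}\mathbf 1\{Y_i\ge t\}$. Then $d\mathcal M_n=dN_n-\lambda_0S_n\,dt$ defines a martingale for the filtration generated by all $X_i,U_i$ and the observed history. Its predictable variation is $n^{-1}\lambda_0S_n\,dt$, and $\mathsf ES_n=r$.

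For fixed $\lambda_0$ the next statement is Theorem 3 of [14]. The argument is recalled to cover varying $\lambda_0$.

**Lemma 1.** $\|e_n\|_\infty+\|\hat\beta_n-\beta_0\|\to0$ in probability.

*Proof.* Since $\mathcal L$ is compact, we may assume that $\lambda_0\to\lambda_*\in\mathcal L$. By (5) and the bound $Z$, the quantities $N_n[0,t]$, $R_n(t,\beta)$ and $n^{-1}\sum\Delta_iW_i$ converge uniformly, in probability, to their expectations under $(\lambda_*,\beta_0)$. Pass to a subsequence along which the convergence is almost sure.

Then $Q_n^{cor}\le K+\ln(1+\|\lambda\|_\infty)-c\|\lambda\|_\infty$ for large $n$, so the estimators form a relatively compact sequence. Let $(\lambda,\beta)$ be a limit point, and let $Q$ be the expectation of $Q_n^{cor}$ under $(\lambda_*,\beta_0)$. Bounding $\ln\hat\lambda_n$ by $\ln(\lambda+\eta)$ and letting $\eta\downarrow0$ gives
$$0\ge Q(\lambda_*,\beta_0)-Q(\lambda,\beta)=\mathsf E\int_0^Y\lambda_*e^{\beta_0^\top X}(y-1-\ln y)\,dt,\qquad y=\frac{\lambda(t)}{\lambda_*(t)}e^{(\beta-\beta_0)^\top X}.$$
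Hence $y=1$ almost everywhere. Conditions (iv) and (v) yield $(\lambda,\beta)=(\lambda_*,\beta_0)$. ∎

The proof also applies to approximate maximizers. The modified estimator of [4] maximizes $Q_n^{cor}$ subject to $\min\lambda\ge\frac12\min\hat\lambda_n^{(1)}$, where $\hat\lambda_n^{(1)}$ is an approximate maximizer. It therefore satisfies Definition 1 with probability tending to one, and all results below hold for it.

Put
$$\gamma_n=n^{-1/2}+\|\hat\beta_n-\beta_0\|,\qquad B_n^2=n\int\frac{(\hat R_n-r)^2}r\,dt.$$

**Lemma 2.** (a) $B_n=O_P(\sqrt n\,\gamma_n)$.

(b) Uniformly in $t\in[0,\tau]$ and in $\beta$ on the segment from $\beta_0$ to $\hat\beta_n$,
$$R_n=r+o_P(\bar r),\qquad R_n'=xr+o_P(\bar r),\qquad R_n''=pG+o_P(\bar r).$$

*Proof.* Let $\bar Z_n(t)=n^{-1}\sum Z_i\mathbf 1\{Y_i\ge t\}$. Moving $\beta$ along the segment changes $R_n$, $R_n'$ and $R_n''$ by at most $K\gamma_n\bar Z_n$. By (4), $\mathsf E(R_n^0-r)^2\le Kr/n$ and $\mathsf E\bar Z_n^2\le Kr$. This gives (a).

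For (b), let $F$ be $Z$ or an entry of $\omega(\beta_0)$, $\omega'(\beta_0)$ or $\omega''(\beta_0)$. For each $j\ge0$, apply (4) and (5) to the intervals $[t,\tau]$ with $2^j\le nh_n^3\bar r(t)<2^{j+1}$. Summing over $j$,
$$\mathsf E\sup_t\frac{\big|n^{-1}\sum F_i\mathbf 1\{Y_i\ge t\}-\mathsf EF\mathbf 1\{Y\ge t\}\big|^2}{\bar r(t)^2}\le K\sum_{j\ge0}2^{-j}h_n^3\to0.$$
This proves (b) at $\beta_0$ and shows that $\sup_t\bar Z_n/\bar r=O_P(1)$. Lemma 1 completes the proof. ∎

## 3 Local bounds and the regression parameter

Let $\Omega_n$ be the event that $\|e_n\|_\infty\le\min\{\epsilon/2,L\tau\}$, that $\hat\beta_n$ is interior to $\Theta_\beta$, and that no failure occurs at $0$ or $\tau$. Then $\mathsf P(\Omega_n)\to1$. On $\Omega_n$ define
$$D(t)=\int_{(0,t]}\frac{dN_n}{\hat\lambda_n}-\int_0^t\hat R_n\,ds.$$

**Lemma 3.** On $\Omega_n$ we have $D(0)=D(\tau-)=D(\tau)=0$. Moreover, $e_n'\le-\epsilon$ a.e. on $\{D>0\}$, and $e_n'\ge\epsilon$ a.e. on $\{D<0\}$.

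*Proof.* Let $\mu$ be any $L$-Lipschitz function. Since $\hat\lambda_n$ is positive, $\hat\lambda_n+\eta(\mu-\hat\lambda_n)\in\Theta_\lambda$ for small $\eta>0$. Differentiation at $\eta=0$ gives $\int(\mu-\hat\lambda_n)\,dD\le0$.

The choices $\mu=\hat\lambda_n\pm1$ yield $D(\tau)=0$. Next take $\mu'=-L\operatorname{sgn}D$ and integrate by parts:
$$\int\big(L|D|+D\hat\lambda_n'\big)\,dt\le0.$$
The integrand is nonnegative, so $\hat\lambda_n'=-L\operatorname{sgn}D$ a.e. on $\{D\ne0\}$. It remains to use $|\lambda_0'|\le L-\epsilon$. ∎

**Lemma 4.** For $t<\tau$ put $\delta(t)=(nr(t))^{-1/3}$. There are random variables $\chi(t)$ with $\mathsf E\chi(t)^2\le K$ such that, on $\Omega_n$,
$$|e_n(t)|\le K\big(\chi(t)+B_n^{2/3}\big)\delta(t),\qquad |D(t)|\le K\big(\chi(t)+B_n^{2/3}\big)^2r(t)\delta(t)^2.$$

*Proof.* Fix $t$. Write $\delta=\delta(t)$, $\Gamma(u,v)=\int_u^vr\,ds$ and $d\nu_n=dN_n-\lambda_0r\,ds$. Then
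$$dD=d\mathcal N-\frac{e_nr}{\hat\lambda_n}\,ds,\qquad d\mathcal N:=\frac{d\nu_n}{\hat\lambda_n}-(\hat R_n-r)\,ds. \tag{6}$$

*Step 1: the noise.* Let
$$\chi(t)=1+\sup_{u\le t\le v}\frac{|\nu_n(u,v]|}{\delta\,(\Gamma(u,v)+r(t)\delta)}.$$
Split $(u,v]$ at $t$ and apply (5) on each side. The supremum of $|\nu_n(u,v]|^2$ over intervals with $\Gamma\le2^jr(t)\delta$ then has expectation at most $K2^jr(t)\delta/n$. Since $nr(t)\delta^3=1$, summation over dyadic ranges of $\Gamma$ gives $\mathsf E\chi(t)^2\le K\sum_{j\ge0}2^{-j}$.

The function $1/\hat\lambda_n$ is bounded and Lipschitz. Integration by parts on each side of $t$ gives
$$\Big|\int_{(u,v]}\frac{d\nu_n}{\hat\lambda_n}\Big|\le K\chi(t)\,\delta\,(\Gamma+r(t)\delta).$$
With $d_1=B_n^{2/3}\delta$, the Cauchy–Schwarz inequality gives
$$\int_u^v|\hat R_n-r|\,ds\le B_n\sqrt{\Gamma/n}=d_1\sqrt{\Gamma\,r(t)d_1}\le d_1(\Gamma+r(t)d_1).$$
Hence, with $d=K(\chi(t)+B_n^{2/3})\delta$,
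$$|\mathcal N(u,v]|\le d\,\big(\Gamma(u,v)+r(t)d\big),\qquad u\le t\le v. \tag{7}$$
By taking limits, the same bound holds for open intervals $(u,v)$ with $v>t$.

*Step 2: the bound on $e_n$.* Suppose that $e_n(t)=2y>0$. Let $u<v$ be the endpoints of the component of $\{e_n>y\}$ containing $t$.

If $D(u)>0$, then $u>0$ and $e_n(u)=y$. By Lemma 3, $e_n$ would decrease just to the right of $u$, which is impossible. If $D(v-)<0$, then $v<\tau$ and $e_n(v)=y$, and $e_n$ would increase just to the left of $v$. This is also impossible. So (6) and (7) give
$$0\le D(v-)-D(u)\le d(\Gamma+r(t)d)-cy\,\Gamma,\qquad\Gamma=\Gamma(u,v).$$

The component contains every point of $[0,\tau]$ at distance less than $y/(2L)\le\tau/4$ from $t$. If $t\ge\tau/4$, the points to the left of $t$ give $\Gamma\ge r(t)y/(2L)$. Otherwise the points to the right give $\Gamma\ge r(\tau/2)y/(2L)$. In both cases $r(t)\le K\Gamma/y$. Therefore $cy\le d+Kd^2/y$, and so $y\le Kd$. The case $e_n(t)<0$ is symmetric.

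*Step 3: the bound on $D$.* Suppose that $D(t)>0$, and let $v=\inf\{s>t:D(s)\le0\}$. Then $D(v)\le0$. Lemma 3 and Step 2 give $e_n(s)\le Kd-\epsilon(s-t)$ on $[t,v]$. By (6), (7) and the monotonicity of $r$,
$$D(t)\le D(t)-D(v)\le r(t)d^2+\int_t^v\big(Kd-c(s-t)\big)_+r(s)\,ds\le Kr(t)d^2.$$
The case $D(t)<0$ is symmetric. ∎

The bound on $D$ yields a linear representation of $\hat\beta_n$. The random vectors $\zeta_i$ of [4] can be written as
$$\zeta_i=\Delta_i\big(W_i-x(Y_i)\big)-\int_0^{Y_i}\big(\omega_i'(\beta_0)-x\,\omega_i(\beta_0)\big)\lambda_0\,dt.$$
They satisfy $\|\zeta_i\|\le KZ_i$. They are centered, because $\mathsf E[\zeta_1|X_1,Y_1,\Delta_1]=\int(X_1-x)\,d\mathcal M_1$. Let $\bar\zeta$ be their average.

**Lemma 5.** $\hat\beta_n-\beta_0=M^{-1}\bar\zeta+o_P(n^{-1/2})$. In particular, $B_n=O_P(1)$.

*Proof.* Since $r\delta^2\le Kn^{-2/3}$, Lemmas 1–4 give
$$\int x\hat\lambda_n\,dD=-\int D\,(x\hat\lambda_n)'\,dt=O_P(\gamma_n^{4/3})=o_P(\gamma_n).$$
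Subtract this from the equation $\partial Q_n^{cor}/\partial\beta=0$. With $H_n=R_n'-xR_n$, the result is
$$\frac1n\sum_i\Delta_i\big(W_i-x(Y_i)\big)-\int\hat\lambda_nH_n(t,\hat\beta_n)\,dt=o_P(\gamma_n).$$
As $\mathsf EH_n(t,\beta_0)=0$, we have $\int\|H_n(t,\beta_0)\|\,dt=O_P(n^{-1/2})$, and thus $\int e_nH_n(t,\beta_0)\,dt=o_P(n^{-1/2})$. By Lemma 2(b),
$$\int\hat\lambda_n\big(H_n(t,\hat\beta_n)-H_n(t,\beta_0)\big)\,dt=(M+o_P(1))(\hat\beta_n-\beta_0).$$
Hence $\bar\zeta-M(\hat\beta_n-\beta_0)=o_P(\gamma_n)$. This implies $\gamma_n=O_P(n^{-1/2})$, and then the statement. ∎

The limit covariance matrix is therefore $M^{-1}\mathsf{Cov}(\zeta_1)M^{-1}$, which equals the classical $M^{-1}$ when $U=0$. The additional factor 4 in the covariance printed in [4, Theorem 1] should be omitted.

## 4 Integral functionals over the whole interval

Fix a Lipschitz function $f$ on $[0,\tau]$ with $f(\tau)\ne0$, and put $I_f(\lambda)=\int f\lambda\,dt$. The choice $f\equiv1$ gives $\Lambda(\tau)$. For a bounded Borel function $w$, define
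$$\xi_i(w)=\Delta_iw(Y_i)-\omega_i(\beta_0)\int_0^{Y_i}w\lambda_0\,dt-k^\top M^{-1}\zeta_i,\qquad k=\int fx\lambda_0\,dt.$$
Let $\bar\xi(w)$ be their average, and let $s^2(w)=\mathsf{Var}\,\bar\xi(w)$.

**Lemma 6.** Let nonrandom functions $w$, depending on $n$, satisfy $\int w^2r\,dt\le Kn\rho_n^2$ and $\|w\|_\infty=o(n\rho_n)$. Then $\mathsf E\xi_1(w)=0$,
$$\frac1n\int w^2\lambda_0r\,dt\le s^2(w)\le K\rho_n^2,\qquad \frac1{n^2}\sum_i\xi_i(w)^2=s^2(w)+o_P(\rho_n^2).$$
Moreover, $\bar\xi(w)/s(w)\xrightarrow{d}N(0,1)$ along every subsequence on which $s(w)\ge c\rho_n$.

*Proof.* The conditional expectation of $\xi_1(w)$ given $(X_1,Y_1,\Delta_1)$ is $\int\big(w-k^\top M^{-1}(X_1-x)\big)\,d\mathcal M_1$. It has mean zero and variance $\int w^2\lambda_0r\,dt+k^\top M^{-1}k$. This proves the lower bound.

By Jensen's inequality and (4), for any $w$,
$$\mathsf E\Big(\Delta|w(Y)|+Z\int_0^Y|w|\,dt\Big)^j\le K\int|w|^jr\,dt,\qquad j\in\{2,q\}. \tag{8}$$
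The case $j=2$ gives the upper bound. The case $j=q$ gives
$$n^{1-q}\,\mathsf E|\xi_1(w)|^q\le K\big(\|w\|_\infty/n\big)^{q-2}\rho_n^2+Kn^{1-q}=o(\rho_n^q).$$
The remaining claims follow from the von Bahr–Esseen inequality with exponent $q/2$ and from Lyapunov's theorem. ∎

Put $w_n=f\mathbf 1_{[0,t_n]}/r$ and $\sigma_n=s(w_n)$. Lemma 6 applies, since $\|w_n\|_\infty\le Knh_n^3$ and $h_n^2\le K\rho_n$. As $f^2\ge c$ near $\tau$ and $1/r$ is nondecreasing,
$$cV_n\le\sigma_n^2\le K\rho_n^2. \tag{9}$$

Some statements use one more condition.

- (vii) The function $\ell(h)=\int_0^{\tau-h}dt/G(t)$ satisfies $\ell(h/2)/\ell(h)\to1$ as $h\downarrow0$.

It holds if $\ell(0+)<\infty$. It also holds if $G(t)\ge c(\tau-t)$, because then $\ell(h/2)-\ell(h)$ is bounded. Call the censoring *critical* if (vii) holds and $\ell(0+)=\infty$.

**Theorem 1.** (a) For every censoring distribution,
$$I_f(\hat\lambda_n)-I_f(\lambda_0)=\bar\xi(w_n)+O_P(h_n^2)+o_P(\rho_n)=O_P(\rho_n).$$

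(b) Under (vii), $h_n^2=o(\sigma_n)$, $\sigma_n\asymp\rho_n$, and
$$\frac{I_f(\hat\lambda_n)-I_f(\lambda_0)}{\sigma_n}\xrightarrow{d}N(0,1).$$

(c) If the censoring is critical, then $\sigma_n^2\sim f(\tau)^2\lambda_0(\tau)V_n$. This expression does not involve the distribution of $U$.

*Proof.* (a) We have $\int w_n\hat\lambda_n\,dD=\int w_n\,dN_n-\int w_n\hat\lambda_n\hat R_n\,dt$. Rearranging gives
$$\begin{aligned}\int_0^{t_n}fe_n\,dt={}&\int w_n\,(dN_n-\lambda_0R_n^0\,dt)-\int w_n\lambda_0(\hat R_n-R_n^0)\,dt\\&-\int w_ne_n(\hat R_n-r)\,dt-\int w_n\hat\lambda_n\,dD.\end{aligned}$$
By Lemma 2(b), the second integral on the right is $(k+o_P(1))^\top(\hat\beta_n-\beta_0)$. By Lemma 5, the first two terms together equal $\bar\xi(w_n)+o_P(n^{-1/2})$. By the Cauchy–Schwarz inequality, the third term has modulus at most $K\|e_n\|_\infty B_n\sqrt{V_n}=o_P(\rho_n)$.

For the fourth term, note that $f\hat\lambda_n$ is bounded and Lipschitz, while $1/r$ is nondecreasing and left-continuous. Integration by parts bounds its modulus by
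$$K\Big(\frac{|D(t_n)|}{r(t_n)}+\int_0^{t_n}\frac{|D|}r\,dt+\int_{[0,t_n)}|D|\,d(1/r)\Big). \tag{10}$$
Fix $B>0$. By Lemma 4,
$$\mathsf E\,|D(t)|\,\mathbf 1\{\Omega_n,\ B_n\le B\}\le K_B\,n^{-2/3}r(t)^{1/3}.$$
Since $D$ is right-continuous, Fatou's lemma allows us to replace $r(t)$ here by $r(t+)$. This takes care of the atoms of $C$, because
$$\int_{[0,t_n)}r(t+)^{1/3}\,d(1/r)\le\int_0^{1/r(t_n)}y^{-1/3}\,dy=\tfrac32\,r(t_n)^{-2/3}.$$
Thus (10), restricted to the same event, has expectation at most $K_B(nr(t_n))^{-2/3}\le K_Bh_n^2$. As $B_n=O_P(1)$, the fourth term is $O_P(h_n^2)$.

Finally, $\delta(t_n)\le h_n$, so Lemma 4 gives
$$\int_{t_n}^\tau|e_n|\,dt\le h_n\big(|e_n(t_n)|+2Lh_n\big)=O_P(h_n^2).$$
This proves the expansion. The rate follows from (3) and (9).

(b) By (2) and (vii),
$$\frac{nh_n^4}2\le\int_{t_n}^{\tau-h_n/2}\frac{dt}r\le K\big(\ell(h_n/2)-\ell(h_n)\big)=o(nV_n).$$
Now use (3), (9), part (a) and Lemma 6.

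(c) Since $nV_n\to\infty$, the measure $dt/(nV_nr)$ on $[0,t_n]$ concentrates at $\tau$. Hence $\mathsf E\Delta w_n(Y)^2\sim f(\tau)^2\lambda_0(\tau)nV_n$. The other terms of $\xi_1(w_n)$ are negligible in $L_2$. Indeed, $\mathsf E\|\zeta_1\|^2\le K$, and
$$\mathsf E\Big(Z\int_0^C|w_n|\,dt\Big)^2\le K\iint_{0<t<u<t_n}\frac{G(u)}{r(t)r(u)}\,du\,dt\le K\int_0^{t_n}\frac{\tau-t}{r(t)}\,dt=o(nV_n).\qquad∎$$

Neither the rate nor the constant can be improved. In the next theorem, estimators and intervals may use the unobserved $X_i$, the value $\beta_0$, and the distributions of $X$ and $C$.

**Theorem 2.** Let $\lambda_*$ take values in $(\epsilon,1/\epsilon)$ and have Lipschitz constant less than $L-\epsilon$. Let $\mathcal L_*$ be any neighborhood of $\lambda_*$ in $\mathcal L$ for the supremum norm.

(a) For every $\eta>0$ there is $c>0$ such that all estimators $\hat I_n$ satisfy
$$\liminf_{n\to\infty}\ \sup_{\lambda_0\in\mathcal L_*}\mathsf P\big(|\hat I_n-I_f(\lambda_0)|\ge c\rho_n\big)\ge\tfrac12-\eta.$$
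If intervals have asymptotic coverage at least $1-\alpha$ uniformly on $\mathcal L_*$, then under $\lambda_*$ their length is at least $c\rho_n$ with probability at least $1-2\alpha-\eta-o(1)$.

(b) If the censoring is critical, then for all estimators $\hat I_n$ and all $z>0$,
$$\liminf_{n\to\infty}\ \sup_{\lambda_0\in\mathcal L_*}\mathsf P\big(|\hat I_n-I_f(\lambda_0)|>z\sigma_n\big)\ge2\Phi(-z).$$
Equality holds for $\hat I_n=I_f(\hat\lambda_n)$.

*Proof.* Evaluate $r$, $\bar r$, $h_n$ and $V_n$ at $\lambda_*$, and extend $\bar r$ by $\bar r(0)$ to negative arguments. Put
$$\varphi_n(t)=\frac1{h_n}\int_{t-h_n}^t\frac{du}{n\bar r(u)}.$$
This function is nondecreasing. By (2) and Fubini's theorem,
$$\varphi_n\le h_n^3,\qquad|\varphi_n'|\le h_n^2,\qquad nr\varphi_n\le1,\qquad V_n+\frac{h_n^4}2\le\int\varphi_n\,dt\le V_n+h_n^4. \tag{11}$$

(a) Let $\lambda_1=\lambda_*+\theta f\varphi_n/\rho_n$. The perturbation tends to zero uniformly and has Lipschitz constant at most $K\theta$. So $\lambda_1\in\mathcal L_*$ for small $\theta>0$ and large $n$. Since $\varphi_n$ is nondecreasing and $f^2\ge c$ near $\tau$, we have $I_f(\lambda_1)-I_f(\lambda_*)\ge c\theta\rho_n$.

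With $y=\lambda_1/\lambda_*$, the Kullback–Leibler divergence between the two laws of the sample is
$$n\int(y-1-\ln y)\lambda_*r\,dt\le K\theta^2\rho_n^{-2}\int\varphi_n\,dt\le K\theta^2.$$
By Pinsker's inequality, their total variation distance is at most $\eta$ for small $\theta$. The claim about estimators is now Le Cam's two-point bound. An interval with the stated coverage contains both $I_f(\lambda_*)$ and $I_f(\lambda_1)$ with probability at least $1-2\alpha-\eta-o(1)$ under $\lambda_*$.

(b) Here $h_n^4=o(V_n)$. By (11) and the Cauchy–Schwarz inequality,
$$V_n+h_n^4\ge n\int\varphi_n^2r\,dt\ge\frac1{V_n}\Big(\int_0^{t_n}\varphi_n\,dt\Big)^2\ge\frac{(V_n-h_n^4)^2}{V_n}.$$
So both $\int\varphi_n\,dt$ and $n\int\varphi_n^2r\,dt$ are equivalent to $V_n$. Any fixed interval $[0,\tau-\eta]$ contributes only $O(1/n)=o(V_n)$ to them.

Put $\psi_n=\varphi_n/\sqrt{\lambda_*(\tau)V_n}$ and $\lambda_\theta=\lambda_*(1+\theta\psi_n)$. Then $\|\psi_n\|_\infty+\|\psi_n'\|_\infty\to0$, so $\lambda_\theta\in\mathcal L_*$ for every fixed $\theta\in\mathbb R$ and large $n$. Moreover,
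$$n\int\psi_n^2\lambda_*r\,dt\to1,\qquad I_f(\lambda_\theta)-I_f(\lambda_*)=\big(\theta\operatorname{sgn}f(\tau)+o(1)\big)\sigma_n.$$

The log-likelihood ratio of $\lambda_\theta$ to $\lambda_*$ equals
$$n\int\ln(1+\theta\psi_n)\,dN_n-n\theta\int\psi_n\lambda_*S_n\,dt=\theta n\int\psi_n\,d\mathcal M_n-\frac{\theta^2+o(1)}2\,n\int\psi_n^2\,dN_n.$$
Under $\lambda_*$, the variable $n\int\psi_n^2\,dN_n$ has mean tending to one and variance at most $K\|\psi_n\|_\infty^2$. The variable $n\int\psi_n\,d\mathcal M_n$ converges to $N(0,1)$, because its Lyapunov sum is at most $K\|\psi_n\|_\infty^{q-2}$, as in (8).

The family is thus locally asymptotically normal with unit information. The Hájek–Le Cam minimax theorem [16, Theorem 3.11.5] states that any estimators $\hat\theta_n$ then satisfy
$$\sup_{A\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\theta\in A}\mathsf P_\theta\big(|\hat\theta_n-\theta|>z'\big)\ge2\Phi(-z').$$
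Replacing $\lambda_*$ by $\lambda_\theta$ multiplies $r$ uniformly by $1+o(1)$. By (3) and Theorem 1(c), it does the same to $\sigma_n$. Apply the bound to $\hat\theta_n=\operatorname{sgn}f(\tau)\,(\hat I_n-I_f(\lambda_*))/\sigma_n$ and let $z'\downarrow z$. Equality for $I_f(\hat\lambda_n)$ follows from Theorem 1(b), which is uniform over $\mathcal L$. ∎

## 5 Confidence intervals for arbitrary censoring

When (vii) fails, the term $O_P(h_n^2)$ in Theorem 1 cannot be ignored. We therefore center the interval at a statistic whose bias has an explicit bound. Let
$$\hat h=\min\{h\le\tau/2:\ nh^3\hat R_n(\tau-h)\ge1\},\qquad \bar f_h=\frac1h\int_{\tau-h}^\tau f\,dt,$$
$$f_h=f\mathbf 1_{[0,\tau-h]}+\bar f_h\mathbf 1_{(\tau-2h,\tau-h]},\qquad\hat w=\frac{f_{\hat h}}{\hat R_n},\qquad\tilde I_n=\int\hat w\,dN_n,$$
with $\hat w=0$ beyond $\tau-\hat h$. For $f\equiv1$, this is the corrected Breslow estimator stopped at $\tau-\hat h$ and extrapolated linearly.

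Let $\hat x(t)$ be $R_n'/R_n$ evaluated at $(\min\{t,\tau-\hat h\},\hat\beta_n)$, and let
$$\hat M=\int\big(R_n''(t,\hat\beta_n)-\hat x\hat x^\top\hat R_n\big)\hat\lambda_n\,dt.$$
Obtain $\hat\xi_i$ by substituting $\hat w,\hat\lambda_n,\hat\beta_n,\hat x,\hat M$ for $w,\lambda_0,\beta_0,x,M$ in the formulas for $k$, $\zeta_i$ and $\xi_i(w)$. Put $\hat\sigma_n^2=n^{-2}\sum_i\hat\xi_i^2$.

**Definition 2.** The interval $\mathcal I_n$ has center $\tilde I_n$ and half-length
$$z_{\alpha/2}\,\hat\sigma_n+L\|f\|_\infty\hat h^2.$$
If $\hat h$ is undefined or $\hat M$ is singular, set $\mathcal I_n=\mathbb R$.

The construction uses no deconvolution series, so the additional restrictions on the error distribution imposed in [4] are not needed.

**Theorem 3.** (a) For every censoring distribution, $\mathcal I_n$ has length $O_P(\rho_n)$, and
$$\liminf_{n\to\infty}\ \inf_{\lambda_0\in\mathcal L}\mathsf P\big(I_f(\lambda_0)\in\mathcal I_n\big)\ge1-\alpha.$$

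(b) Under (vii), both $\mathcal I_n$ and the interval $I_f(\hat\lambda_n)\pm z_{\alpha/2}\hat\sigma_n$ have coverage tending to $1-\alpha$ and length $2z_{\alpha/2}\sigma_n(1+o_P(1))$.

*Proof.* Put $w^*=f_{h_n}/\bar r$ and $s_n=s(w^*)$. Lemma 6 applies to $w^*$. Applying (8) to $w^*-w_n$, and then using (3) and (9), we get
$$|s_n-\sigma_n|\le Kh_n^2,\qquad s_n+h_n^2\asymp\rho_n. \tag{12}$$

*Step 1: the cutoff.* The function $nh^3\hat R_n(\tau-h)$ is nondecreasing in $h$. By (2) and Lemma 2(b), it is at least $(1+\eta)^3-o_P(1)$ at $h=(1+\eta)h_n$, and at most $(1-\eta)^3+o_P(1)$ at $h=(1-\eta)h_n$. Hence $\hat h/h_n\to1$ in probability.

On $[0,\tau-\hat h]$ we have $\hat R_n\ge1/(n\hat h^3)$. Together with Lemma 2(b), this shows that $\hat R_n/\bar r$, $R_n^0/\bar r$ and $r/\bar r$ tend to one uniformly on that interval.

Choose nonrandom $\eta_n\to0$ slowly enough. Let $J_n$ be the set of points within $2\eta_nh_n$ of $\tau-h_n$ or $\tau-2h_n$. With probability tending to one, $|\hat h-h_n|\le\eta_nh_n$, $|\bar r/R_n^0-1|\le\eta_n$ on $[0,\tau-\hat h]$, and
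$$|\hat w-w^*|+\Big|\frac{f_{\hat h}}{R_n^0}-w^*\Big|\le\bar w:=\frac{\eta_n+K\mathbf 1_{J_n}}{\bar r}.$$
By (2) and (3),
$$\frac1n\int\bar w^2r\,dt\le K\eta_n^2\rho_n^2+K\eta_nh_n^4=o(\rho_n^2). \tag{13}$$

*Step 2: the effect of $\hat\beta_n$.* By Lemma 2(b), uniformly on $[0,\tau-\hat h]$,
$$\frac1{\hat R_n}-\frac1{R_n^0}=-\frac{(x+o_P(1))^\top(\hat\beta_n-\beta_0)}{\bar r}.$$
For every interval $A$ we have $\mathsf E\int_AdN_n/\bar r\le K|A|$. The vector $\int_0^{t_n}fx\,dN_n/r$ has mean $k+o(1)$ and covariance $O(V_n)$. Hence $\int f_{\hat h}x\,dN_n/\bar r=k+o_P(1)$, and Lemma 5 gives
$$\tilde I_n-\int f_{\hat h}\lambda_0\,dt=\int\frac{f_{\hat h}}{R_n^0}\,(dN_n-\lambda_0R_n^0\,dt)-k^\top M^{-1}\bar\zeta+o_P(n^{-1/2}).$$

*Step 3: replacing the random weight by $w^*$.* Write
$$dN_n-\lambda_0R_n^0\,dt=d\mathcal M_n+\lambda_0(S_n-R_n^0)\,dt.$$
Since $\mathsf E\int(S_n-R_n^0)^2r^{-1}dt\le K/n$, the Cauchy–Schwarz inequality and (13) show that the replacement changes the $dt$-integral by $o_P(\rho_n)$.

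Let $\pi=1/R_n^0-1/\bar r$ where this has modulus at most $\eta_n/\bar r$, and $\pi=0$ elsewhere. This process is predictable. With probability tending to one, the martingale integral changes by
$$\int f_{\hat h}\pi\,d\mathcal M_n+\int\frac{f_{\hat h}-f_{h_n}}{\bar r}\,d\mathcal M_n.$$
The first term is bounded by a constant times the suprema of $|\int_0^tf\pi\,d\mathcal M_n|$ and $|\int_0^t\pi\,d\mathcal M_n|$. By Doob's inequality these are $O_P(\eta_n\rho_n)$.

The second term is bounded by $|\bar f_{\hat h}-\bar f_{h_n}|\,O_P(\rho_n)=o_P(\rho_n)$, plus a constant times the oscillations of $\int_0^tf\,d\mathcal M_n/\bar r$ and $\int_0^td\mathcal M_n/\bar r$ on the two intervals forming $J_n$. By Doob's inequality these oscillations are $O_P(\sqrt{\eta_n}\,h_n^2)$. Therefore
$$\tilde I_n-\int f_{\hat h}\lambda_0\,dt=\bar\xi(w^*)+o_P(\rho_n). \tag{14}$$

*Step 4: the variance.* Lemmas 1 and 2 and Step 1 give $\|\hat x-x\|_\infty=o_P(1)$ and $\hat M-M=o_P(1)$. Hence, with probability tending to one, for all $i$,
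$$|\hat\xi_i-\xi_i(w^*)|\le\Delta_i\bar w(Y_i)+KZ_i\int_0^{Y_i}\bar w\,dt+\eta_nZ_i.$$
By (8) and (13), the right-hand side has second moment $o(n\rho_n^2)$. Together with Lemma 6, this yields $\hat\sigma_n=s_n+o_P(\rho_n)$. The bound on the length follows.

*Step 5: the coverage.* By (vi), for every $h\le\tau/2$,
$$\Big|\int(f-f_h)\lambda_0\,dt\Big|=\frac1h\Big|\int_{\tau-h}^\tau\int_{\tau-2h}^{\tau-h}f(t)\big(\lambda_0(t)-\lambda_0(u)\big)\,du\,dt\Big|\le(L-\epsilon)\|f\|_\infty h^2.$$
So, by (14), if $\mathcal I_n$ misses $I_f(\lambda_0)$, then
$$|\bar\xi(w^*)|>z_{\alpha/2}s_n+\epsilon\|f\|_\infty h_n^2-o_P(\rho_n).$$
Along a subsequence with $s_n\ge c\rho_n$, this event has probability at most $\alpha+o(1)$ by Lemma 6. Along a subsequence with $s_n=o(\rho_n)$, relation (12) gives $h_n^2\asymp\rho_n$, and the probability tends to zero by Chebyshev's inequality. This proves (a).

Under (vii) we have $h_n^2=o(\sigma_n)$. The bias is then negligible, and $s_n\sim\sigma_n$ by (12). Part (b) follows from (14), Lemma 6, Step 4 and Theorem 1(b). ∎

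Finally, compare $\hat\Lambda_n=\int\hat\lambda_n\,dt$ with the corrected Breslow estimator $\tilde\Lambda_n=\int dN_n/\hat R_n$.

**Corollary 1.** Let $\lambda_0$ be fixed, and let $G(t)\sim g\cdot(\tau-t)$ as $t\uparrow\tau$, with $g>0$. Then
$$\sqrt{\frac n{\ln n}}\big(\hat\Lambda_n-\Lambda(\tau)\big)\xrightarrow{d}N\Big(0,\frac{\lambda_0(\tau)}{4g\,b(\tau)}\Big),\qquad\sqrt{\frac n{\ln n}}\big(\tilde\Lambda_n-\Lambda(\tau)\big)\xrightarrow{d}N\Big(0,\frac{\lambda_0(\tau)}{2g\,b(\tau)}\Big).$$

*Proof.* Here $h_n\asymp n^{-1/4}$, so $V_n\sim\ln n/(4ng\,b(\tau))$. Theorem 1 gives the first limit.

For the second, put $\varepsilon_n=n^{-1/2}(\ln n)^{-1/4}$. The expected number of failures after $\tau-\varepsilon_n$ is $O(n\varepsilon_n^2)\to0$, and $\Lambda(\tau)-\Lambda(\tau-\varepsilon_n)=o(\rho_n)$. The function $w=\mathbf 1_{[0,\tau-\varepsilon_n]}/r$ satisfies the conditions of Lemma 6.

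Since $nr(\tau-\varepsilon_n)\to\infty$, the proof of Lemma 2(b) applies on $[0,\tau-\varepsilon_n]$ with $r$ in place of $\bar r$. Repeat Steps 2 and 3 above, with the nonrandom function $\mathbf 1_{[0,\tau-\varepsilon_n]}$ in place of both $f_{\hat h}$ and $f_{h_n}$. This gives $\tilde\Lambda_n-\Lambda(\tau)=\bar\xi(w)+o_P(\rho_n)$. As in Theorem 1(c),
$$s^2(w)\sim\frac{\lambda_0(\tau)\ln(1/\varepsilon_n)}{ng\,b(\tau)}\sim\frac{\lambda_0(\tau)\ln n}{2ng\,b(\tau)},$$
and Lemma 6 completes the proof. ∎

The factor two has a simple explanation. Each dyadic range of distances from $\tau$ contributes the same amount of variance. The Breslow estimator collects these contributions down to the last failure, at distance about $n^{-1/2}$. The Lipschitz constraint stops the accumulation at distance $n^{-1/4}$, at the cost of an error of order $n^{-1/2}$ only.

## 6 Conclusion

The gap $\varepsilon$ in the confidence intervals of [4] can be removed for every censoring distribution. The rate $n^{-1/2}$ is then replaced by $\rho_n$ from (1), which is optimal and is attained by the corrected likelihood estimator. Under critical censoring this estimator is also efficient, and the measurement errors cost nothing to first order. Under uniform censoring its confidence interval for $\Lambda(\tau)$ is asymptotically $\sqrt2$ times shorter than the normal interval based on the corrected Breslow estimator.

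Two questions are left open. One is the limit distribution of $I_f(\hat\lambda_n)$ when (vii) fails. The other is its behavior when $|\lambda_0'|=L$ near $\tau$, since the bound on $D$ in Lemma 4 uses the margin in (vi).
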